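# Tracking Reactive Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds in online control replay the observed targets under the competing policy, although a real adversary would have moved differently. We study linear quadratic control against an adversary that reacts to the learner's entire past. The reaction may be nonlinear and time-varying, and is limited only in amplitude and by a bound $L$ on its incremental gain. Each policy is charged the loss it would really have suffered, and we determine the exact competitive ratio.

One efficient algorithm, which does not know $L$, has $O(\log^3T)$ regret when $L=0$. For every $L>0$ and every stable linear policy in its comparison class, it attains a ratio given by a deterministic quadratic problem. In dimension two or more, no no-regret algorithm does better against any policy that satisfies the small-gain condition. For affine state feedback and $L<1$, the ratio is $1/(1-\kappa^2L^2)$, where $\kappa\le1$ depends on the plant. For that class we also find the optimal ratio over all algorithms. As an application, we obtain an efficient controller for adversarial transition matrices that lie near a known model and are never revealed.

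## 1. Introduction

A drone that films an animal changes where the animal goes. The animal may flee, grow curious, or learn to avoid the places where the drone usually hovers. To judge the drone's controller against another one, it is not enough to replay the recorded path. We must ask what the animal would have done.

Abbasi-Yadkori, Bartlett and Kanade (2014) introduced the online tracking problem
$$x_{t+1}=Ax_t+Ba_t,\qquad \ell_t=(x_t-g_t)^\top Q(x_t-g_t)+\|a_t\|^2. \tag{1}$$
Here $x_1=0$, the pair $(A,B)$ is known and controllable, and the target $g_t$, with $\|g_t\|\le G$, is revealed after the action $a_t$. Since $Q\succ0$, we change coordinates so that $Q=I$. They proved $O(\log^2T)$ regret against stable affine state feedback. Later work handles adversarial disturbances (Agarwal et al., 2019), obtains polylogarithmic regret under them (Foster and Simchowitz, 2020; Simchowitz, 2020), adapts to every interval (Zhang et al., 2022), and allows general policy classes (Xu, 2026). All of these results evaluate the competitor on the sequence that the learner saw.

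The regret that accounts for the adversary's reaction is called policy regret. Arora et al. (2012) showed that it can be linear when the reaction is unrestricted. The standard positive results assume bounded or fading memory (Arora et al., 2012; Anava et al., 2015; Kumar et al., 2023).

We restrict the strength of the reaction instead, as is done in robust control (Zames, 1966). An adversary is a sequence of unknown maps $g_t=\Phi_t(x_1,\dots,x_t)$. It has *gain* $L$ if, for all $t$ and all sequences $x,x'$,
$$\sum_{s\le t}\|\Phi_s(x)-\Phi_s(x')\|^2\le L^2\sum_{s\le t}\|x_s-x'_s\|^2. \tag{2}$$
Gain zero gives the original problem. A positive gain allows, for example, a target that answers in round $T$ to what happened in round one.

Let $J_T$ be the learner's total loss, and let $J_T'$ be the total loss of a policy run against the same maps $\Phi_t$. We ask for the smallest ratio $c$ such that
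$$J_T\le c\,J_T'+o(T).$$

Our main result, Theorem 3, answers this question for no-regret algorithms. It covers policies that respond to the target as well as those that ignore it. The answer is the value of a deterministic quadratic problem in which the learner is surprised once. A single algorithm attains it for all gains and all policies in the class simultaneously, and Proposition 5 evaluates it in two basic cases. Theorem 6 gives the exact ratio against affine state feedback when the no-regret requirement is dropped.

Low regret alone does not give such a guarantee. Remark 7 exhibits a target against which doing nothing costs $1$, the algorithm of Abbasi-Yadkori et al. costs $\Omega(T^{0.62})$, and ours costs $O(\log^3T)$.

The closest earlier results concern sensitivity to model errors. For errors that are linear and time-invariant, the excess loss is quadratic in the error (Mania et al., 2019; Simchowitz, 2020). For time-varying errors and general convex losses, it is linear in the variability (Minasyan et al., 2021). In a stochastic model without dynamics, Perdomo et al. (2020) show that a decision that is optimal for the data it induces is close to the true optimum. We know of no earlier result that gives optimal constants for nonlinear reactions with unbounded memory.

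We borrow several tools. The reduction of control to delayed prediction follows Foster and Simchowitz (2020), and we handle the delay as Weinberger and Ordentlich (2002) do. The predictor combines defensive forecasting (Vovk et al., 2005; Vovk, 2006) with the ridge potential of Vovk (2001) and Azoury and Warmuth (2001). Theorem 4 is an online version of the argument behind Céa's lemma (Céa, 1964). Our multiplier argument and block construction are in the spirit of Megretski and Treil (1993) and Shamma (1994).

Section 5 turns to the second problem of Abbasi-Yadkori et al., in which the adversary also chooses the transition matrices. If these stay within a small distance $L$ of $(A,B)$, our algorithm has regret $O(L^2T+\log^3T)$ without observing them.

## 2. Notation

Sequences are indexed by $\mathbb Z$. We write $\|\cdot\|$ for the Euclidean norm, the $\ell_2$ norm and the induced operator norms. The $\ell_2$ norm on an interval $I$ is $\|\cdot\|_I$, and $\|\cdot\|_F$ is the Frobenius norm.

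A *filter* is a map $(\mathcal Fu)_t=\sum_i\mathcal F_iu_{t-i}$ whose matrix coefficients decay exponentially in $|i|$. It is *causal* if $\mathcal F_i=0$ for $i<0$, and *strictly causal* if also $\mathcal F_0=0$. Its adjoint is $\mathcal F^*$. It acts on constant sequences as the matrix $\bar{\mathcal F}=\sum_i\mathcal F_i$.

The horizon $T\ge3$ is known, and $\beta=\log^3T$. Hidden constants may depend on the system, on $G$ and on the policy class, but not on $T$ or the maps $\Phi_t$.

## 3. Tracking Reactive Targets

We use a formulation that also covers disturbances and model errors. In round $t$ the learner chooses a command $v_t\in\mathbb R^p$. The adversary replies with $d_t=\Phi_t(y_1,\dots,y_t)\in\mathbb R^m$, where $\|d_t\|\le G$. The learner observes $d_t$ and suffers the loss $\|z_t\|^2$. Here
$$z=\mathcal Pv+\mathcal Nd,\qquad y=\mathcal Cv+\mathcal Md, \tag{3}$$
the four filters are known, and all signals vanish before round one. Gain is defined by (2), with $y$ in place of $x$.

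**Assumption A1. (Normal form)** The filters $\mathcal P,\mathcal N,\mathcal C$ are causal and $\mathcal M$ is strictly causal. Further, $\mathcal P^*\mathcal P=I$, $\Lambda\mathcal P=I$ for some matrix $\Lambda$, and $\bar{\mathcal C}\neq0$.

**Lemma 1.** *After an invertible change of the action variable, problem (1) satisfies A1 with $d=g$, $y=x$, $\mathcal Pv=(x,a)$, $\mathcal Nd=(-d,0)$ and $\mathcal M=0$.*

The proof is in Appendix A. For problem (1), let $\kappa=\|\mathcal C\|\le1$. Thus $\kappa^2$ is the supremum of $\|x\|^2/(\|x\|^2+\|a\|^2)$ over square-summable trajectories.

A second example is *direct positioning*, in which the tracker chooses its position at no cost. There $\mathcal P=\mathcal C=I$, $\mathcal N=-I$ and $\mathcal M=0$.

A *linear policy* $(\pi,f)$ plays $v_t=(\pi d)_t+f_t$, where $\pi$ is a strictly causal filter. Its total loss when it is run against $\Phi$ is $J_T(\pi,f)$. For fixed $\Gamma>0$ and $\rho\in(0,1)$, the class $\Pi$ consists of the policies with
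$$\|\pi_i\|\le\Gamma\rho^i,\qquad \|f_t-\bar f\|\le\Gamma\rho^t\quad\text{for some }\|\bar f\|\le\Gamma.$$
Every stabilizing affine controller, with or without internal state, belongs to $\Pi$ for suitable $\Gamma$ and $\rho$. In problem (1), affine state feedback has $\pi=0$. We write
$$\mathcal T=\mathcal P\pi+\mathcal N,\qquad \mathcal U=\mathcal C\pi+\mathcal M$$
for the policy's maps from $d$ to $z$ and to $y$.

An algorithm, possibly randomized, is *no-regret* if it has the following property for every strictly causal filter $\pi$ and every constant $f$. Uniformly over adversaries of gain zero, $\mathbb EJ_T\le J_T(\pi,f)+o(T)$.

We now describe the algorithm. Let $\mathcal K=-\mathcal P^*\mathcal N$. Then $\mathcal P^*z=v-\mathcal Kd$, so $\mathcal Kd$ is the best command in hindsight. Let $H=\lceil C_0\log T\rceil$, where $C_0\ge1$ is large enough that
$$\sum_{|i|\ge H}\|\mathcal K_i\|+\sum_{i>H}\Gamma\rho^i\le1/T.$$
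With $d=0$ outside $[1,T]$, define
$$q_t=\sum_{|i|<H}\mathcal K_id_{t-i},\qquad r_t=v_t-q_t,$$
$$\phi_t(v)=(1,\,v,\,v_{t-1},\dots,v_{t-H},\,d_{t-1},\dots,d_{t-H}),\qquad \phi_t=\phi_t(v_t).$$
The vector $q_t$ is known before round $t+H$, and its norm is at most $Y=G(1+\sum_i\|\mathcal K_i\|)$. Let $S_t=0$ and $V_t=I$ for $t\le0$, and let
$$S_t=S_{t-H}+r_t\phi_t^\top,\qquad V_t=V_{t-H}+\phi_t\phi_t^\top. \tag{4}$$

> **for** $t=1,\dots,T$ **do**
>
> 1. If $t>H$, compute $q_{t-H}$, and then $S_{t-H}$ and $V_{t-H}$ by (4).
> 2. Form the affine map $F_t(v)=S_{t-H}V_{t-H}^{-1}\phi_t(v)$.
> 3. Find $v_t$ with $\|v_t\|\le Y$ such that $(v_t-q)^\top F_t(v_t)\le0$ for all $\|q\|\le Y$.
> 4. Play $v_t$ and observe $d_t$.
>
> **end for**

*Figure 1.* DF-LQ: defensive forecasting for linear quadratic problems.

The algorithm in Figure 1 keeps its error $r_t$ nearly uncorrelated with its recent observations and with its own commands.

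**Lemma 2.** *Step 3 has a solution. Each round takes $O(\log^2T)$ arithmetic operations, plus the computation of the real roots of one polynomial of degree at most $2p$.*

The proof is in Appendix A. Next we define the optimal ratio. Consider signals $u=\tilde u+\bar u$, where $\tilde u\in\ell_2$ and $\bar u$ is constant, with the norm $\|u\|_*^2=\|\tilde u\|^2+\|\bar u\|^2$. Filters act on the two parts separately.

**Definition 1.** *A* scenario *consists of two such signals $d,d'$ and a constant $\bar f$, with $\tilde d_t=0$ for $t<0$. It determines commands $v$ and $v'$ by*
$$\tilde v_t=\mathbf 1\{t\ge1\}(\mathcal K\tilde d)_t,\qquad \bar v=\bar{\mathcal K}\bar d,\qquad v'=\pi d'+\bar f.$$
*Define $z,y$ from $(v,d)$ and $z',y'$ from $(v',d')$ by (3). Let*
$$J=\|z\|_*^2,\qquad J'=\|z'\|_*^2,\qquad D=\|d-d'\|_*^2-L^2\|y-y'\|_*^2.$$
*Then $c(\pi,L)$ is the smallest $c\ge0$ such that $J\le cJ'$ in every scenario with $D<0$. It is $\infty$ if there is no such $c$.*

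In a scenario the learner is surprised at time zero. From then on it knows all of $d$ and responds optimally. The policy meanwhile faces any $d'$ that the gain bound permits.

**Theorem 3.** *Assume A1 and let $L>0$.*

*(i) For all $c<\infty$ and $\varepsilon>0$, there is a constant $C$ with the following property. For every $T$, every adversary of gain $L$, and every $(\pi,f)\in\Pi$ with $c(\pi,L)\le c$, DF-LQ satisfies*
$$J_T\le c\,J_T(\pi,f)+\varepsilon T+C\log^3T.$$
*In particular, $J_T\le c(\pi,L)J_T(\pi,f)+o(T)$ whenever the ratio is finite. In problem (1), if $A$ has no eigenvalue on the unit circle, then also*
$$J_T\le(c+\varepsilon)J_T(\pi,f)+C\log^3T.$$

*(ii) Suppose that $m\ge2$, $L\|\mathcal U\|\le1$ and $0\le c<c(\pi,L)$. There are a constant offset $\bar f$, with $\|\bar f\|\le\Gamma$, and a number $\gamma>0$ with the following property. For every no-regret algorithm and all large $T$, some adversary of gain $L$ forces*
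$$J_T\ge c\,J_T(\pi,\bar f)+\gamma T$$
*with probability at least $1/2$.*

The inequality $L\|\mathcal U\|\le1$ is the small-gain condition for the policy's own loop. The algorithm in (ii) may know $L$ and $\pi$. If $m=1$, part (ii) applies once we append to $d$ a coordinate of side information that enters none of $\mathcal N,\mathcal M,\pi$. This does not change $c(\pi,L)$.

The constant $C$ in (i) comes from a compactness argument. The next bound is quantitative, although its ratio is not always optimal.

**Theorem 4.** *Assume A1. Let $(\pi,f)\in\Pi$, let $L\ge0$ satisfy $L\|\mathcal U\|<1$, and put*
$$\lambda=\frac{L\|\mathcal T\|\|\mathcal C\|}{1-L\|\mathcal U\|}.$$
*Against every adversary of gain $L$, and for every $\varepsilon\in(0,1)$, DF-LQ satisfies*
$$\Big(1-\frac{\lambda^2}{1-\varepsilon}\Big)J_T\le J_T(\pi,f)+O(\varepsilon^{-1}\log^3T).$$
*The hidden constant does not depend on $L$. Moreover, DF-LQ is no-regret.*

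At $L=0$ this is an $O(\log^3T)$ regret bound, the rate of Foster and Simchowitz (2020). For affine state feedback in problem (1) we have $\lambda=\kappa L$. The next result shows that the resulting ratio is exact.

**Proposition 5.** *Let $0<L<1$.*

*(i) In problem (1), $c(0,L)=1/(1-\kappa^2L^2)$.*

*(ii) In direct positioning, suppose that $L\|\pi\|<1$ and that $I-\pi$ has a bounded causal inverse. Let $\mathcal W=(I-\pi)(I-L^2\pi)^{-1}$. Then*
$$c(\pi,L)=\frac1{1-L^2\big\|\sum_{i\ge0}\mathcal W_i\mathcal W_i^\top\big\|}<\infty.$$

For example, consider the policy $v_t=\alpha d_{t-1}+\bar f$ with $0\le\alpha<1$. Part (ii) gives
$$c(\pi,L)=\frac{1-\alpha^2L^4}{(1-L^2)(1-\alpha^2L^2)}.$$
This is finite for all $L<1$, whereas Theorem 4 is informative only for $L<1/(1+2\alpha)$.

Against affine state feedback we can also drop the no-regret requirement. Let
$$h=\min\{\|a\|^2:\ x=Ax+Ba,\ \|x\|=1\}$$
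be the least cost of holding a position of unit norm.

**Theorem 6.** *In problem (1), let $L>0$ and let $c_*>1$ solve*
$$h(c_*-1)+1-1/c_*=L^2.$$
*Set $c_*=\infty$ if $h=0$ and $L\ge1$.*

*(i) If $c_*<\infty$, an efficient algorithm that knows $L$ guarantees $J_T\le c_*J_T(0,f)+O(\sqrt T)$ for every $(0,f)\in\Pi$ and every adversary of gain $L$.*

*(ii) Let $c<c_*$. For every randomized algorithm and all large $T$, there are an adversary of gain $L$ and a stable affine state feedback $(0,f)\in\Pi$ with $\mathbb EJ_T\ge cJ_T(0,f)+\Omega(T)$.*

Both results are proved in Appendix A. We compare them for $L<1$. If $A$ has eigenvalue one, then $h=0$, $\kappa=1$, and both ratios equal $1/(1-L^2)$. The ratio of DF-LQ is then optimal among all algorithms. If $h>0$, then
$$1-\frac1{c_*}=\frac{L^2}{1+hc_*}<\frac{L^2}{1+h}\le\kappa^2L^2,$$
so the no-regret property has a strictly positive price.

**Remark 7.** Take $A=0$, $B=3$ and $G=1$. The FTL-MDP algorithm of Abbasi-Yadkori et al. plays $a_1=0$ and $a_t=0.3\,\sigma_{t-1}/(t-1)$, where $\sigma_t=g_1+\dots+g_t$. Let $g_1=1$, and afterwards let $g_t=0.9x_t$, clipped to $[-1,1]$. Then
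$$\sigma_{t+1}=\sigma_t+0.81\,\sigma_{t-1}/(t-1).$$
Hence $\sigma_{t+1}/\sigma_t=1+0.81/t+O(t^{-2})$ and $\sigma_t=\Theta(t^{0.81})$. The actions alone cost $\Omega(T^{0.62})$, while the zero policy has total loss $1$. Since $\lambda^2=0.729$, Theorem 4 with $\varepsilon=0.1$ bounds the loss of DF-LQ by $O(\log^3T)$.

## 4. Analysis

Unprimed letters refer to the learner's run and primed letters to the policy's run. For DF-LQ, set $v,d,d',f,r$ to zero outside $[1,T]$. Extend $v'=\pi d'+f$ and $z,y,z',y'$ to $\mathbb Z$ by the filter equations. The inputs are bounded and the filters decay exponentially, so the tails have energy $O(1)$. Therefore
$$\begin{gathered}\|z\|^2=J_T+O(1),\qquad \|z'\|^2=J_T(\pi,f)+O(1),\\ \|\mathcal P^*z-r\|=O(1),\qquad \|d-d'\|\le L\|y-y'\|.\end{gathered} \tag{5}$$

We first bound the correlations of $r$, which gives Theorem 4. We then show that a stationary run with vanishing correlations decomposes into scenarios. For the lower bound, we turn a scenario back into an adversary.

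### 4.1. Bounding the correlations

**Lemma 8.** *For every matrix $\Theta$,*
$$\Big|\sum_{t=1}^Tr_t^\top\Theta\phi_t\Big|\le O(\sqrt\beta)\Big(\sum_{t=1}^T\|\Theta\phi_t\|^2+H\|\Theta\|_F^2\Big)^{1/2}.$$

*Proof.* Let $\psi_t=\operatorname{tr}(S_tV_t^{-1}S_t^\top)$. By (4),
$$\psi_t=\operatorname{tr}(S_{t-H}V_t^{-1}S_{t-H}^\top)+2r_t^\top S_{t-H}V_t^{-1}\phi_t+\|r_t\|^2\phi_t^\top V_t^{-1}\phi_t.$$
The first term is at most $\psi_{t-H}$. The vector $V_t^{-1}\phi_t$ is a positive multiple of $V_{t-H}^{-1}\phi_t$, so the second term is nonpositive by Step 3. For the third, $\|r_t\|\le2Y$ and
$$\phi_t^\top V_t^{-1}\phi_t=1-\frac{\det V_{t-H}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-H}}.$$
Thus $\psi_t\le4Y^2\log\det V_t=O(H\log T)$.

The sum in the statement equals $\sum_{t=T-H+1}^T\operatorname{tr}(\Theta S_t^\top)$. By Cauchy–Schwarz, its square is at most
$$\Big(\sum_{t=T-H+1}^T\psi_t\Big)\Big(\sum_{t=T-H+1}^T\operatorname{tr}(\Theta V_t\Theta^\top)\Big).$$
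The first factor is $O(\beta)$, and the second is $\sum_{t\le T}\|\Theta\phi_t\|^2+H\|\Theta\|_F^2$. □

### 4.2. Bounding the effect of the reaction

Let $\Delta=v-\pi d-f$. Then $z-\mathcal P\Delta$ is the error signal of the policy when it is replayed on the learner's sequence $d$.

**Lemma 9.** *For $(\pi,f)\in\Pi$ and $\varepsilon\in(0,1)$,*
$$\|z\|^2+(1-\varepsilon)\|\Delta\|^2\le\|z-\mathcal P\Delta\|^2+O(\beta/\varepsilon).$$

*Proof.* Truncate $\pi$ to $H$ lags and replace $f_t$ by $\bar f$. On $[1,T]$, this writes $\Delta_t$ as $\Theta\phi_t$ plus a remainder, where $\|\Theta\|_F=O(1)$ and the norms of the remainders sum to $O(1)$. Lemma 8 and (5) give
$$|\langle z,\mathcal P\Delta\rangle|=O(\sqrt\beta\|\Delta\|+\beta)\le\tfrac\varepsilon2\|\Delta\|^2+O(\beta/\varepsilon).$$
Now expand $\|z-\mathcal P\Delta\|^2$ and use $\|\mathcal P\Delta\|=\|\Delta\|$. □

An ordinary regret bound lacks the term $\|\Delta\|^2$. This term pays for the reaction.

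*Proof of Theorem 4.* Let $\delta=d-d'$. We have
$$y-y'=\mathcal C\Delta+\mathcal U\delta,\qquad z-\mathcal P\Delta=z'+\mathcal T\delta.$$
The first identity and the gain bound give $\|\mathcal T\delta\|\le\lambda\|\Delta\|$. We may assume $\lambda^2<1-\varepsilon$, since otherwise the claim is trivial. By Lemma 9, and then by maximizing over $\|\Delta\|$,
$$\|z\|^2\le(\|z'\|+\lambda\|\Delta\|)^2-(1-\varepsilon)\|\Delta\|^2+O(\beta/\varepsilon)\le\frac{\|z'\|^2}{1-\lambda^2/(1-\varepsilon)}+O(\beta/\varepsilon).$$
Together with (5), this proves the bound.

Now fix any strictly causal filter $\pi$ and any constant $f$. The proof of Lemma 9 applies to the truncation of $\pi$ to $H$ lags. Since $H\to\infty$, truncation changes the policy's loss on a fixed sequence by $o(T)$. So DF-LQ is no-regret. □

### 4.3. Stationary runs

**Lemma 10.** *Let $L>0$ and $c(\pi,L)\le c<\infty$. Let $(d_t,v_t,d'_t,f_t)$ be a centered stationary Gaussian process with $f_t=f_0$. Define $v'=\pi d'+f$, and define $z,y,z',y'$ by (3). Let $\mathsf H_t$ be the closed linear span of the coordinates of $f_0$, $d_s$ and $v_{s+1}$ for $s\le t$. Suppose that the coordinates of $(v-\mathcal Kd)_{t+1}$ are orthogonal to $\mathsf H_t$, and that*
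$$\mathbb E\|d_0-d_0'\|^2\le L^2\,\mathbb E\|y_0-y_0'\|^2.$$
*Then $\mathbb E\|z_0\|^2\le c\,\mathbb E\|z_0'\|^2$.*

*Proof.* The joint range of two quadratic forms on a real vector space is a convex cone (Dines, 1941). On the space of scenarios, the range of $(cJ'-J,\,D)$ misses the open negative quadrant. Some scenario has $D<0$: take $d=d'=0$ and $\bar{\mathcal C}\bar f\ne0$. Separating the cone from the quadrant therefore gives $\tau\ge0$ such that
$$F:=cJ'-J+\tau D\ge0\quad\text{in every scenario.} \tag{6}$$
For a stationary process, define $F$ by replacing each $\|u\|_*^2$ with $\mathbb E\|u_0\|^2$. It suffices to show that $F\ge0$ for our process.

The time shift $U$ is unitary on the closed linear span of the process. We split this space into three orthogonal parts:

- the space $\mathsf A=\bigoplus_t(\mathsf H_t\ominus\mathsf H_{t-1})$ of innovations;
- the space $\mathsf B$ of vectors fixed by $U$;
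- the orthogonal complement $\mathsf C$ of $\mathsf A\oplus\mathsf B$.

Here $\mathsf B\perp\mathsf A$, because a fixed vector has the same inner product with all the mutually orthogonal shifts of an innovation. Each part is mapped onto itself by $U$. Hence projection onto each part commutes with filters, and $F$ is the sum of its values on the three projected processes.

The coordinates of $f$ lie in $\mathsf B$. Those of $(v-\mathcal Kd)_{t+1}$ lie in the closure of $\bigcup_s\mathsf H_s$ and are orthogonal to $\mathsf H_t$, so they lie in $\mathsf A$.

*The part $\mathsf A$.* Let $(\xi_k)$ be an orthonormal basis of $\mathsf H_0\ominus\mathsf H_{-1}$. For each signal $u$, put $\tilde u^k_t=\mathbb E[u_t\xi_k]$. This operation commutes with filters. By Parseval's identity, the projection of $u_0$ onto $\mathsf A$ has second moment $\sum_k\|\tilde u^k\|^2$.

Since $\xi_k\perp\mathsf H_{-1}$, we have $\tilde f^k=0$, $\tilde d^k_t=0$ for $t<0$, and $\tilde v^k_t=0$ for $t\le0$. Since $\xi_k\in\mathsf H_0$, we have $\tilde v^k_t=(\mathcal K\tilde d^k)_t$ for $t\ge1$. So each $k$ gives a scenario, and its contribution is nonnegative by (6).

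*The part $\mathsf B$.* The projected signals are constant in time and satisfy $v=\bar{\mathcal K}d$. Almost every sample path is a scenario, so (6) applies.

*The part $\mathsf C$.* Here $f=0$ and $v=\mathcal Kd$. First consider deterministic, finitely supported $d,d'$, and shift both far to the right. They form a scenario whose command differs from $\mathcal Kd$ by an arbitrarily small amount in $\ell_2$. By (6) and shift invariance, the form with $v=\mathcal Kd$ is nonnegative on all such pairs. Apply this to the restriction of the projected $(d,d')$ to $[1,N]$. Take expectations, divide by $N$, and let $N\to\infty$. □

### 4.4. Turning a scenario into an adversary

Call a scenario *realizable* if it meets three conditions:

- $\tilde d$ and $\tilde d'$ have finite support;
- $\|\bar u\|+\sum_i\|\tilde u_i\|\le G$ for $u=d$ and for $u=d'$;
- the first two coordinates of $\sum_i\tilde d_iw^i$ are coprime polynomials in $w$.

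Draw independent uniform signs $(e_t)_{t\in\mathbb Z}$. For each signal $u$ of a realizable scenario, let
$$u_t^e=\bar u+\sum_i\tilde u_ie_{t-i}.$$
These processes are bounded and satisfy the filter equations of the scenario. By the ergodic theorem, $\|u^e\|_I^2/|I|\to\|u\|_*^2$ in probability as $|I|\to\infty$.

**Lemma 11.** *Run a no-regret algorithm on the sequence $d^e_1,\dots,d^e_T$, with no reaction. Then, in probability, $J_T/T\to J$ and $\|y-y^e\|_{[1,T]}^2/T\to0$.*

*Proof.* By Bézout's identity, a causal filter with finitely many coefficients recovers $e$ from $d^e-\bar d$. Since $\tilde v$ is supported on $t\ge1$, we have $v^e=\pi^\circ d^e+f^\circ$ for a fixed strictly causal filter $\pi^\circ$ and a constant $f^\circ$. Started from rest, this policy has loss $\|z^e\|_{[1,T]}^2+O(1)$.

Let $\Delta=v-v^e$ on $[1,T]$ and $\Delta=0$ elsewhere, where $v$ now denotes the algorithm's commands. On $[1,T]$ we have $z=z^e+\mathcal P\Delta$ and $y=y^e+\mathcal C\Delta$, up to exponentially decaying start-up terms. Therefore
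$$J_T=\|z^e\|^2_{[1,T]}+2\langle\mathcal P^*z^e,\Delta\rangle+\|\mathcal P\Delta\|^2_{[1,T]}+O(1+\|\Delta\|).$$
By A1, $\|\Delta\|\le\|\Lambda\|\,\|\mathcal P\Delta\|_{[1,T]}$. In particular, $\Delta$ is square integrable whenever $\mathbb EJ_T$ is finite.

By Definition 1, $(\mathcal P^*z^e)_t$ is a linear combination of the signs $e_s$ with $s\ge t$. The vector $\Delta_t$ depends only on earlier signs and on the algorithm's coins. So the inner product has mean zero. The no-regret property for $(\pi^\circ,f^\circ)$ now gives $\mathbb E\|\Delta\|^2=o(T)$, and both claims follow. □

**Lemma 12.** *Suppose that $L\|\mathcal U\|\le1$ and that a realizable scenario has $D<0$. For each $\varepsilon>0$, there are $\eta'>0$ and, for each $T$ and $e$, an adversary of gain $L$ with two properties.*

*(a) It plays $d^e$ on every run with $\|y-y^e\|_{[1,T]}\le\eta'\sqrt T$.*

*(b) With probability tending to one, $J_T(\pi,\bar f)\le(J'+\varepsilon)T$.*

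*Proof.* Let $a=\|d-d'\|_*$ and $b=\|y-y'\|_*$, and put $\eta=(b-a/L)/3>0$. For a large constant $K$, split $[1,T]$ into blocks $I_1,\dots,I_K$ of length $N+O(1)$, where $N=T/K$.

Put $\delta=d'^e-d^e$. On $I_k$ the adversary plays $d^e+\theta_k\delta$. Here $\theta_1=0$, and $\theta_{k+1}\in[0,1]$ is determined by the observed $y$ through
$$\theta_{k+1}\|\delta\|_{I_{k+1}}=\min\Big\{\|\delta\|_{I_{k+1}},\ L\big(\|y-y^e\|_{I_k}-\eta\sqrt N\big)_+\Big\}.$$
Its replies are bounded by $G$, by convexity. Its reply on $I_{k+1}$ is an $L$-Lipschitz function of $y$ on $I_k$, so it has gain $L$. Property (a) holds with $\eta'=\eta/\sqrt K$.

Now run the policy, and let $s_k=(1-\theta_k)\|\delta\|_{I_k}$. This is the distance on $I_k$ between the adversary's replies and $d'^e$. Earlier blocks contribute only decaying terms, so the policy's signal $y$ is within $\|\mathcal U\|s_k+O(1)$ of $y'^e$ on $I_k$. With probability tending to one, we therefore have, for all $k$,
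$$\|y-y^e\|_{I_k}\ge(b-o(1))\sqrt N-s_k/L,\qquad\|\delta\|_{I_k}=(a+o(1))\sqrt N.$$
Substituting these into the definition of $\theta_{k+1}$ gives
$$s_{k+1}\le\big(s_k-(2L\eta-o(1))\sqrt N\big)_+\le\big(s_k-L\eta\sqrt N\big)_+.$$
Since $s_1\le3G\sqrt N$, the replies equal $d'^e$ after $k_0=\lceil3G/(L\eta)\rceil$ blocks. The policy's losses are bounded, so
$$J_T(\pi,\bar f)\le TJ'+O(k_0T/K)+o(T).$$
As $k_0$ does not depend on $K$, a large $K$ gives (b). □

### 4.5. Putting everything together

*Proof of Theorem 3(i).* Let $s_t=(d_t,v_t,d'_t,f_t)$ and $\mathcal E=\|s\|^2=O(T)$. We show that for each $\varepsilon>0$ there is a $C$ with
$$J_T\le c\,J_T(\pi,f)+\varepsilon\mathcal E+C\beta. \tag{7}$$

Suppose not. For each $j\ge1$, choose a horizon, an adversary and an admissible policy that violate (7) with $C=j$. Since $J_T=O(\mathcal E)$, along this sequence we have $\mathcal E/\beta\to\infty$, $T\to\infty$ and $H\to\infty$.

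Pass to a subsequence along which the coefficients of $\pi$ converge, as do all the normalized correlations $\mathcal E^{-1}\sum_ts_{t+i}s_t^\top$. The limiting filter still has $c(\pi,L)\le c$, because $J'$ and $D$ are continuous in $\pi$ for each fixed scenario. The limiting correlations form a positive semidefinite sequence, so they are the covariances of a centered stationary Gaussian process. By dominated convergence, inner products of filtered signals, divided by $\mathcal E$, converge to the corresponding covariances.

We check the hypotheses of Lemma 10 for this process.

- The gain inequality passes to the limit from (5).
- Since $\sum_t\|f_{t+1}-f_t\|^2=O(1)$, the limit has $f_t=f_0$.
- Fix a coordinate of $v_{t-i}$ with $i\ge0$, or of $d_{t-i}$ with $i\ge1$. It is eventually a coordinate of $\phi_t$. By Lemma 8 and (5), its inner product with any coordinate of $v-\mathcal Kd$ is $O(\sqrt{\beta(\mathcal E+H)})=o(\mathcal E)$.
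- The same bound holds for the coordinates of $f$. To see this, use the constant feature, together with $T\|\bar f\|^2\le2\mathcal E+O(1)$ and $\sum_{t=1}^T\|f_t-\bar f\|=O(1)$.

Lemma 10 gives $\mathbb E\|z_0\|^2\le c\,\mathbb E\|z'_0\|^2$. But the failure of (7) gives $\mathbb E\|z_0\|^2\ge c\,\mathbb E\|z_0'\|^2+\varepsilon$ in the limit. This contradiction proves (7), and hence the first bound.

In problem (1), suppose that $A$ has no eigenvalue on the unit circle. Then the symbol of $(v,d)\mapsto z$ is injective at every frequency $\omega$. Indeed, $z=0$ forces $a=0$ and $(e^{\mathrm i\omega}I-A)x=0$, so $x$, $v$ and $d$ vanish. Consequently $\|v\|+\|d\|=O(\|z\|)$, and likewise for the policy. Since $f=v'-\pi d'$, we get $\mathcal E=O(J_T+J_T(\pi,f)+1)$. Substituting this in (7) and decreasing $\varepsilon$ proves the second bound. □

*Proof of Theorem 3(ii).* Choose a scenario with $D<0$ and $J>cJ'$. Both inequalities survive small perturbations and scaling, and coprime pairs of polynomials are dense. So we may assume that the scenario is realizable and that $\|\bar f\|\le\Gamma$.

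Apply Lemma 12 with $\varepsilon$ so small that $2\gamma:=J-c(J'+\varepsilon)>0$. By Lemma 11 and property (a), with probability tending to one the algorithm's run against this adversary coincides with its run on $d^e$. Together with (b), this gives $J_T-cJ_T(\pi,\bar f)\ge\gamma T$ with probability tending to one. Averaging over $e$ yields a fixed adversary. □

## 5. Adversarially Chosen Transition Matrices

Suppose now that $x_{t+1}=A_tx_t+B_ta_t$, with the losses of (1). The matrices and the targets are fixed in advance, and $\|g_t\|\le G/2$. Abbasi-Yadkori et al. treat this problem under uniform stability, with an exponentially weighted algorithm that observes $A_t$ and $B_t$ and is computationally expensive. We make a different assumption, and we observe only states and targets.

**Assumption A2. (Nominal model)** For all $t$, $\|[A_t-A,\ B_t-B]\|\le L$.

**Theorem 13.** *Consider the policies $a=-Kx+a_0$ with $\|A-BK\|\le\rho$ and with $\|K\|$ and $\|a_0\|$ bounded by fixed constants. There is an $L_0>0$ such that, under A2 with $L\le L_0$, DF-LQ satisfies*
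$$J_T\le(1+O(L^2))\min_{K,a_0}J_T(K,a_0)+O(\log^3T).$$
*Here $J_T(K,a_0)$ is the policy's loss on the true time-varying system.*

*Proof.* The learner can compute $w_t=x_{t+1}-Ax_t-Ba_t$. Use the command of Lemma 1, with $d=(g,w)$ and $y=(x,a)$. Then A1 holds with $\mathcal C=\mathcal P$. Under a competing policy,
$$x_{t+1}=(A-BK)x_t+Ba_0+w_t,$$
so these policies belong to $\Pi$ for a suitable $\Gamma$.

Consider the adversary that plays $g_t$ and the projection of $[A_t-A,\ B_t-B]y_t$ onto the ball of radius $G/2$. It is bounded by $G$ and has gain $L$. Against it, DF-LQ and all policies in $\Pi$ keep $\|y_t\|$ below a constant that does not depend on $L$. For small $L_0$ the projection is therefore never active, and these runs are the runs on the true system. For small $L_0$ we also have $\lambda=O(L)$ uniformly over $\Pi$. Apply Theorem 4 with $\varepsilon=1/2$. □

The same proof covers any time-varying nonlinear error in the dynamics that is $L$-Lipschitz in $(x,a)$ and vanishes at the origin.

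## 6. Conclusions and Future Work

Against an adversary with unbounded memory and small gain $L$, a learner loses only a factor $1+O(L^2)$ relative to the true performance of a linear policy. We identified the best factor that a no-regret algorithm can achieve. It is attained by keeping the control error uncorrelated with past observations and with the learner's own commands, and the worst case is then a single surprise.

Several questions remain. The constant in Theorem 3(i) is not explicit, and we have closed forms for $c(\pi,L)$ only in the cases of Proposition 5. For policies that respond to the target, we do not know the optimal ratio without the no-regret requirement. It would also be useful to allow unbounded replies, and to learn the nominal model.

## A. Proofs

*Proof of Lemma 1.* The Riccati equation
$$X=I+A^\top XA-A^\top XB(I+B^\top XB)^{-1}B^\top XA$$
has a positive definite solution. With $\Sigma=I+B^\top XB$ and $K_*=\Sigma^{-1}B^\top XA$, the matrix $A_*=A-BK_*$ has spectral radius less than one (Bertsekas, 2001).

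Put $v_t=\Sigma^{1/2}(a_t+K_*x_t)$; this formula defines $\Lambda$. Then $x_{t+1}=A_*x_t+B\Sigma^{-1/2}v_t$, so $\mathcal P$ and $\mathcal C$ are causal filters. Also $\bar{\mathcal C}=(I-A_*)^{-1}B\Sigma^{-1/2}\neq0$. The Riccati equation gives
$$\|x_t\|^2+\|a_t\|^2=\|v_t\|^2+x_t^\top Xx_t-x_{t+1}^\top Xx_{t+1}.$$
Summing over $\mathbb Z$ shows that $\mathcal P$ is an isometry. □

*Proof of Lemma 2.* Write $F_t(v)=Mv+b$. The rational function $v(s)=-(M+sI)^{-1}b$, with removable singularities filled in, tends to zero as $s\to\infty$. It satisfies $F_t(v(s))=-s\,v(s)$.

If $\|v(s)\|=Y$ for some $s\ge0$, this point solves Step 3, because
$$(v-q)^\top F_t(v)=-s(Y^2-q^\top v)\le0.$$
Otherwise $v(s)$ has no pole on $[0,\infty)$ and stays inside the ball, so $v(0)$ is a solution.

Clearing denominators in $\|v(s)\|^2=Y^2$ gives a polynomial of degree at most $2p$. The matrices $V_t^{-1}$ have dimension $O(\log T)$ and are maintained by rank-one updates. □

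*Proof of Proposition 5(i).* In a scenario, let $\Delta=v-v'$. The signal $\mathcal P^*z$ has no constant part and vanishes for $t\ge1$, while $\tilde\Delta$ vanishes for $t\le0$. Hence $\|z-\mathcal P\Delta\|_*^2=J+\|\Delta\|_*^2$. If $D<0$, then $\|d-d'\|_*\le\kappa L\|\Delta\|_*$. So
$$\sqrt{J'}\ge\sqrt{J+\|\Delta\|_*^2}-\kappa L\|\Delta\|_*\ge\sqrt{(1-\kappa^2L^2)J}.$$

For the converse, note that $\mathcal K=\mathcal C^*$. Choose finitely supported unit vectors $u$ with $\|\mathcal C^*u\|\to\kappa$; then also $\|\mathcal C\mathcal C^*u\|\to\kappa^2$. Shift each one far to the right. Let $d$ be $Lu$ plus a single entry of norm $\sqrt{1-L^2}$ at time zero, so that $\|d\|=1$.

The entry at time zero does not affect $v$, so $v=L\mathcal C^*u+o(1)$. Thus
$$J=1-\|v\|^2\to1-\kappa^2L^2,\qquad \|y\|\to L\kappa^2.$$
Take $\bar f=0$ and $d'=(1-s)d$, with $0<s<\kappa^2L^2$. Then $J'=(1-s)^2$ and $D\to s^2-\kappa^4L^4<0$. Let $s\uparrow\kappa^2L^2$. □

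*Proof of Proposition 5(ii).* Let $w=\|\sum_i\mathcal W_i\mathcal W_i^\top\|$, which is at most $\|\mathcal W\|^2$. The identity
$$\|(I-L^2\pi)u\|^2-L^2\|(I-\pi)u\|^2=(1-L^2)(\|u\|^2-L^2\|\pi u\|^2)$$
shows that $L\|\mathcal W\|<1$. Hence $L^2w<1$.

Here $\mathcal K=I$, so in a scenario $d-v$ consists of the single entry $b=\tilde d_0$, and $J=\|b\|^2$. Put $\delta=d'-d$, $\eta=v'-v$, $\zeta=\delta-L^2\eta$ and $\tau=L^{-2}-1$. Expanding the squares gives
$$J'+\tau D=J+2b^\top(\tilde\delta-\tilde\eta)_0+L^{-2}\|\zeta\|_*^2.$$
For $t\le0$ we have $\tilde\eta=\pi\tilde\delta$. By causality, $(\tilde\delta-\tilde\eta)_0=\sum_{i\ge0}\mathcal W_i\tilde\zeta_{-i}$. Minimizing over $\zeta$ gives
$$J'+\tau D\ge J-L^2\sum_i\|\mathcal W_i^\top b\|^2\ge(1-L^2w)J. \tag{8}$$
This proves $c(\pi,L)\le1/(1-L^2w)$.

For equality, let $b$ be a top eigenvector of $\sum_i\mathcal W_i\mathcal W_i^\top$, and let $\tilde\zeta_{-i}=-L^2\mathcal W_i^\top b$ for $i\ge0$. For $t\le0$, define $\tilde\delta=(I-L^2\pi)^{-1}\tilde\zeta$ and $\tilde d'=\tilde d+\tilde\delta$. For $t\ge1$, define recursively $\tilde d_t=\tilde d'_t=(\pi\tilde d')_t$. These sequences are in $\ell_2$, because $I-\pi$ has a bounded causal inverse.

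Now $\tilde\delta$ and $\tilde\eta$ vanish for $t\ge1$. Their contribution to $D$ is nonnegative, because $\|\tilde\eta\|\le\|\pi\|\|\tilde\delta\|$. Add the constant parts $\bar d=0$ and $\bar d'=L^2\bar\eta$, and choose $\bar f$ so that $\bar v'=\bar\eta$. Then $\bar\zeta=0$, so (8) is an equality.

The constant parts contribute $-L^2(1-L^2)\|\bar\eta\|^2$ to $D$. We can therefore choose $\bar\eta$ so that $D$ is negative and arbitrarily close to zero. Then $J'\to(1-L^2w)J$. □

*Proof of Theorem 6.* Suppose first that $c_*<\infty$. Let $s=1/c_*$ and $\tau=1/(c_*-1)$. Then
$$s=\frac{\tau}{1+\tau},\qquad \tau L^2=s+h.$$

*(i)* Write $\bar{\mathcal P}v=(\bar x(v),\bar a(v))$. This pair is a steady state, so $\|\bar a(v)\|^2\ge h\|\bar x(v)\|^2$. Run projected gradient descent on the ball $\|v\|\le\Gamma$, with step size $T^{-1/2}$ and losses
$$k_t(v)=s\|\bar x(v)-g_t\|^2+\|\bar a(v)\|^2.$$
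It guarantees $\sum_t\nabla k_t(v_t)^\top(v_t-\bar f)\le O(\sqrt T)$ for every $\bar f$ in the ball (Zinkevich, 2003). Expanding the quadratic around $v_t$ gives
$$\sum_tk_t(\bar f)\ge\sum_tk_t(v_t)+(s+h)\sum_t\|\bar x(v_t-\bar f)\|^2-O(\sqrt T).$$
The commands move by $O(T^{-1/2})$ per round. So $(x_t,a_t)$ is within $O(T^{-1/2})$ of $\bar{\mathcal P}v_t$, apart from a decaying start-up term. Likewise, $(x_t',a_t')$ converges exponentially to $\bar{\mathcal P}\bar f$. With all norms taken on $[1,T]$, we obtain
$$s\|x'-g\|^2+\|a'\|^2\ge sJ_T+\tau L^2\|x-x'\|^2-O(\sqrt T).$$
On the other hand, Cauchy–Schwarz and (2) give
$$s\|x'-g\|^2\le\|x'-g'\|^2+\tau\|g-g'\|^2\le\|x'-g'\|^2+\tau L^2\|x-x'\|^2.$$
Combining the two displays gives $J_T(0,f)\ge sJ_T-O(\sqrt T)$.

*(ii)* Let $(x_*,a_*)$ attain $h$. Put $L_1=1/(1+\tau)$ and $\alpha=(1-L_1)^2+h$. Then $\tau(L^2-L_1^2)=\alpha>0$, so we may set $L_2=\sqrt{L^2-L_1^2}$. For a small $\varepsilon>0$, let $T_2=\lfloor\varepsilon T\rfloor$, $T_1=T-T_2$ and $b=G\sqrt{T_2}/2$.

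Draw independent uniform signs $\sigma$ and $e_t$. Let $\mu=T_1^{-1/2}\sum_{t\le T_1}x_*^\top x_t$. The adversary plays the projection onto the ball of radius $G$ of
$$L_1x_t\quad\text{for }t\le T_1,\qquad e_t\,\frac{b-\sigma L_2\mu}{\sqrt{T_2}}\,x_*\quad\text{for }t>T_1.$$
Its gain is at most $\sqrt{L_1^2+L_2^2}=L$.

For any learner, $e_t$ is independent of $(x_t,\sigma,\mu)$, and $\mu$ is independent of $\sigma$. Its expected loss in the last $T_2$ rounds is therefore at least
$$\mathbb E\big[\min\{|b-\sigma L_2\mu|,\,2b\}^2\big]\ge b^2.$$

Let $\nu=bL_2/(\alpha+L_2^2)$. Consider the affine state feedback with gain $K_*$ and steady state $\sigma\nu(x_*,a_*)/\sqrt{T_1}$. Its offset is $O(\sqrt\varepsilon)$. For small $\varepsilon$ and large $T$, it belongs to $\Pi$ and never activates the projection. Its expected loss is
$$\alpha\nu^2+(b-L_2\nu)^2+O(\varepsilon b^2+1)=\frac{\alpha}{\alpha+L_2^2}\,b^2+O(\varepsilon b^2+1)=sb^2+O(\varepsilon b^2+1).$$
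Since $cs<1$ and $b^2=\Theta(\varepsilon T)$, a small fixed $\varepsilon$ gives an expected gap of $\Omega(T)$. Some choice of the signs attains this gap.

Finally, the case $c_*=\infty$ follows by applying (ii) with gains that increase to one. □
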